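\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\norm}[1]{\lVert {#1} \rVert}
\newcommand{\abs}[1]{\lvert {#1} \rvert}
\newcommand{\define}{\coloneqq}
\newcommand{\NP}{\textsf{NP}}
\renewcommand{\P}{\textsf{P}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\f}{\bm{f}}
\newcommand{\q}{\bm{q}}
\renewcommand{\b}{\bm{b}}
\newcommand{\Omeg}{\bm{\Omega}}
\newcommand{\omeg}{\bm{\omega}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\out}{out}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

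\begin{document}

\title{PROJECTION ONTO THE COSPARSE SET IS NP-HARD TO APPROXIMATE, EVEN FOR FINITE DIFFERENCES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The approximability of the $\ell_p$-projection onto the set of
  $k$-cosparse vectors in $\R^n$ is studied. This projection is known
  to be \NP-hard when the analysis operator is an arbitrary ternary or
  bipolar matrix. It is shown that the projection is strongly \NP-hard
  already for the finite difference operator of a square image, even
  to approximate within $n^{1/(2p)-\eps}$ for $0<p<\infty$. On grids
  of dimension at least three, the optimal exponent of the
  approximation factor is $1/p$. For $p=\infty$, the optimal factor is
  exactly~$2$ in every dimension from two on. Matching upper and lower
  bounds are also given for general ternary and bipolar operators.
\end{abstract}

\section{Introduction}\label{sect:intro}

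Compressed sensing aims at recovering a signal $\x\in\R^n$ from few
linear measurements $\A\x$. In the \emph{cosparse analysis model}
\cite{NDEG13}, the prior knowledge is that $\Omeg\x$ has few nonzero
entries, for a known operator $\Omeg\in\Q^{r\times n}$. Algorithms
that transfer Iterative Hard Thresholding \cite{BD09} to this model
\cite{GNEGD14} must repeatedly solve the projection problem
\begin{equation}\label{prob:Proj}
  \opt_p\define\min_{\z\in\R^n}\,\{\,\norm{\omeg-\z}_p\,:\,\norm{\Omeg\z}_0\leq k\,\}
  \tag{$k$-CoSP$_p$}
\end{equation}
for a given $\omeg\in\Q^n$, usually with $p=2$. Here
$\norm{\cdot}_0$ counts nonzero entries.

Tillmann, Gribonval and Pfetsch \cite{TGP14} proved that
\eqref{prob:Proj} is strongly \NP-hard for integers $p>1$ and for
$p=\infty$, even if $\omeg$ is a standard unit vector and $\Omeg$ is
\emph{ternary} (entries $0,\pm1$) or \emph{bipolar} (entries $\pm1$).
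This excludes a fully polynomial-time approximation scheme, but no
constant factor. They left open both the approximability and the case
$0<p\leq1$. The former matters because the recovery guarantees in
\cite{GNEGD14} assume a constant-factor projection, whose existence is
posed there as an open problem.

Moreover, the reduction in \cite{TGP14} encodes the hard instance in
$\Omeg$, whereas applications use a fixed operator. The main example
is the \emph{finite difference operator} $\nabla_d$ of the grid
$[N]^d$, where $[N]\define\{1,\dots,N\}$ and $n=N^d$. It returns
$z_u-z_v$ for each pair of adjacent pixels $u,v$. For $\nabla_1$, the
Euclidean projection can be found by dynamic programming, and
\cite[Section~4.2.1]{GNEGD14} notes that no extension to $\nabla_2$ is
known. Partly for lack of a projection algorithm on general graphs, Xu
and Fan \cite{XF19} penalize the number of jumps instead of
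constraining it; see also~\cite{FG17}.

The closest hardness results concern this penalized (Potts) problem.
It is \NP-hard by reduction from multiway cut \cite{DJPSY94,BVZ01},
also on grids \cite{V99}, if every pixel has a freely chosen cost for
every label. It is also \NP-hard if the data term contains an
arbitrary matrix \cite{SWD13}; cf.~\cite{AW10}. Neither freedom is
available in \eqref{prob:Proj} with $\Omeg=\nabla_d$. Nor does the
penalized problem suggest strong inapproximability, since for a finite
label set it can be approximated within a constant \cite{BVZ01}.
Strong lower bounds are known for sparse and robust regression
\cite{FKT15,PSZ22}. For those problems it is already hard to decide
whether the optimum is zero, which is trivial for~\eqref{prob:Proj}.

The main contribution of this paper is to show that \eqref{prob:Proj}
is strongly \NP-hard for $\nabla_d$ in every dimension $d\geq2$, and
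hard to approximate within a power of $n$ when $p$ is finite. A
minimum cut algorithm matches our bounds for $d\geq3$ and for
$p=\infty$ (Section~\ref{sect:grid}). We then determine the
approximation thresholds for general ternary and bipolar operators,
which answers the two questions from \cite{TGP14} mentioned above
(Section~\ref{sect:general}).

\section{Complexity of the Projection for Finite Differences}\label{sect:grid}

Throughout, $p$ is a fixed positive rational number or $\infty$, with
$1/\infty=0$, and $k$ is part of the input. An
\emph{$\alpha$-approximation} is a feasible $\z$ with
$\norm{\omeg-\z}_p\leq\alpha\opt_p$. We call \eqref{prob:Proj}
\emph{\NP-hard to approximate within $\alpha$} if it is \NP-hard to
distinguish $\opt_p\leq\beta$ from $\opt_p>\alpha\beta$ for a given
$\beta>0$. (All our bounds contain an arbitrary $\eps>0$, so $\beta$
can be rounded to a rational number.) The hardness is \emph{strong} if
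$\Omeg$ and $\omeg$ have integer entries bounded by a polynomial
in~$n$. Our central result is the following.

\begin{theorem}\label{thm:grid}
  Fix $d\geq2$ and $\eps>0$, and consider \eqref{prob:Proj} with
  $\Omeg=\nabla_d$.
  \begin{enumerate}
  \item[(i)] For $0<p<\infty$, the problem is strongly \NP-hard to
    approximate within $n^{1/(2p)-\eps}$ if $d=2$, and within
    $n^{1/p-\eps}$ if $d\geq3$. This holds even if $\omeg$ takes at
    most ten distinct values.
  \item[(ii)] For $p=\infty$, it is strongly \NP-hard to approximate
    within $2-\eps$, even if the entries of $\omeg$ are integers
    bounded by a constant that depends only on $\eps$.
  \item[(iii)] For $0<p\leq\infty$, a $2n^{1/p}$-approximation can be
    computed in polynomial time. This holds for the difference
    operator of any graph on $n$ vertices.
  \end{enumerate}
\end{theorem}

\begin{remark}
  The matrix $\nabla_d$ is ternary, has two nonzero entries per row,
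  and depends only on the size of the grid. The hard instance is thus
  encoded entirely in the image $\omeg$ and the budget $k$. Unless
  \P$=$\NP, the factor $2$ for $p=\infty$ and the exponent $1/p$ for
  $d\geq3$ in (iii) cannot be lowered.
\end{remark}

The proof needs some preparation. We reduce from the problem of
deciding whether a planar graph $G$ has an independent set of size
$\kappa$, which is \NP-complete \cite{GJS76}. We may assume that $G$
has no isolated vertices and that $1\leq\kappa\leq\abs{V(G)}$. A
\emph{labeling} of a graph assigns a real number $\lambda_v$ to each
vertex. It \emph{cuts} the edge $uv$ if $\lambda_u\neq\lambda_v$, and
$\cut(\lambda)$ denotes the total weight of the cut edges.

The first lemma produces a labeling problem with terminals, in the
spirit of multiway cut \cite{DJPSY94,BVZ01}. Its special feature is
that good labelings stay close to prescribed values, while the
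terminals may move by almost the same amount without harm.

\begin{lemma}\label{lem:label}
  Fix an integer $m\geq1$ and let $A\define2m(m+3)$. From
  $(G,\kappa)$ one can construct in polynomial time a simple planar
  graph $H$ with polynomially bounded positive integer edge weights
  $w$, a partition $V(H)=X\cup T$, values $a_v\in\{0,\dots,A\}$ for
  $v\in V(H)$, and a polynomially bounded integer $K\geq1$, with the
  following properties.
  \begin{enumerate}
  \item[(a)] If $G$ has an independent set of size $\kappa$, there is
    a labeling with $\cut(\lambda)\leq K$, $\lambda_t=a_t$ for all
    $t\in T$, and $\abs{\lambda_x-a_x}\leq m+1$ for all $x\in X$.
  \item[(b)] If some labeling satisfies $\cut(\lambda)\leq K$ and
    $\abs{\lambda_t-a_t}<m$ for all $t\in T$, then $G$ has an
    independent set of size $\kappa$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $G'=(X,E')$ arise from $G$ by inserting $2m+2$ vertices into
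  every edge. Inserting two vertices into an edge raises the
  independence number by exactly one \cite{P74}. Hence $G$ has an
  independent set of size $\kappa$ if and only if $G'$ has one of size
  $\kappa'\define\kappa+(m+1)\abs{E(G)}$.

  We give each $x\in X$ an interval $[l_x,u_x]$. The vertices of $G$
  receive $[0,2m]$. Along each subdivided edge, the first $m+2$ new
  vertices receive $[2mj,2m(j+1)]$ for $j=1,\dots,m+2$. The other $m$
  receive, in descending order, the intervals of length $2m+2$ that
  tile $[2m,2m(m+2)]$. All lengths are $2m$ or $2m+2$, and every edge
  of $G'$ can be oriented as $x\to y$ so that $u_x=l_y$. Let $\deg(x)$
  and $\out(x)$ be the degree and the out-degree in $G'$.

  To obtain $H$, attach two new leaves $x^-,x^+$ to each $x\in X$.
  These leaves form the set $T$ of terminals. The edges of $G'$ get
  weight $1$, and we set
  \begin{gather*}
    w(xx^-)\define\deg(x)+\out(x),\qquad w(xx^+)\define\deg(x)+1,\\
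    a_{x^-}\define l_x,\qquad a_{x^+}\define u_x,\qquad a_x\define(l_x+u_x)/2.
  \end{gather*}
  For $S\subseteq X$, let $\lambda^S$ take the value $u_x$ at
  $x\in S$, $l_x$ at $x\in X\setminus S$, and $a_t$ at $t\in T$. An
  arc $x\to y$ is uncut exactly if $x\in S$ and $y\notin S$. There are
  $\sum_{x\in S}\out(x)-e(S)$ such arcs, where $e(S)$ is the number of
  edges inside $S$. The cut edges at the leaves have total weight
  $\sum_{x\in X}(\deg(x)+1)+\sum_{x\in S}(\out(x)-1)$. Therefore
  \begin{equation}\label{eq:cut}
    \cut(\lambda^S)=K_0-\abs{S}+e(S),\qquad K_0\define3\abs{E'}+\abs{X}.
  \end{equation}
  Put $K\define K_0-\kappa'$. Then (a) follows by taking an
  independent set $S$ of size $\kappa'$.

  Let $\lambda$ be as in (b). If $\lambda_x$ differs from both
  $\lambda_{x^-}$ and $\lambda_{x^+}$, change it to $\lambda_{x^+}$.
  This saves weight $\deg(x)+1$ and costs at most $\deg(x)$. We may
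  thus assume $\lambda_x\in\{\lambda_{x^-},\lambda_{x^+}\}$ for all
  $x\in X$. With $S\define\{x:\lambda_x=\lambda_{x^+}\}$, we get
  $\abs{\lambda_v-\lambda^S_v}<m$ for every vertex $v$. Across each
  edge that it cuts, $\lambda^S$ changes by at least $2m$, so
  $\lambda$ cuts that edge too. Now \eqref{eq:cut} gives
  $\abs{S}-e(S)\geq\kappa'$. Deleting one endpoint of each edge inside
  $S$ leaves an independent set of $G'$ of size at least $\kappa'$.
\end{proof}

To draw $H$ in the grid, we use visibility representations.

\begin{theorem}[\cite{RT86,TT86}]\label{thm:vis}
  For a simple planar graph $H$, one can compute in polynomial time
  pairwise disjoint horizontal segments, one for each vertex, and a
  vertical segment for each edge $uv$ that ends on the segments of $u$
  and $v$ and meets no other horizontal segment. All endpoints have
  integer coordinates of size $O(\abs{V(H)})$.
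\end{theorem}

\begin{lemma}\label{lem:layout}
  Fix $d\geq2$ and let $H,w,X,T,K$ be as in Lemma~\ref{lem:label}.
  There are positive integers $h,L_0,\Gamma$, computable in polynomial
  time and polynomially bounded in the size of $G$, such that the
  following holds. For every integer $L\geq L_0$ and $N\define3hL$,
  one can construct, in time polynomial in $L$ and the size of $G$,
  disjoint \emph{cells} $C_v\subseteq[N]^d$, $v\in V(H)$, with union
  $F$, such that:
  \begin{enumerate}
  \item[(a)] For $u\neq v$, exactly $w(uv)$ grid edges join $C_u$ and
    $C_v$ (none if $uv\notin E(H)$).
  \item[(b)] $\sum_{x\in X}\abs{C_x}\leq\Gamma b$, where $b\define L$
    if $d=2$ and $b\define L_0$ if $d\geq3$.
  \item[(c)] If $\z\in\R^{[N]^d}$ cuts at most $K$ grid edges inside
    $F$, then $H$ has a labeling with $\cut(\lambda)\leq K$ such that,
    for each $t\in T$, $\z$ equals $\lambda_t$ on at least $L^d/2$
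    pixels of $C_t$, two of which are adjacent.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Apply Theorem~\ref{thm:vis}, and write $[i_v,i'_v]\times\{y_v\}$ for
  the segment of $v$. We may assume that the heights $y_v$ are
  distinct, because segments of equal height meet no common vertical
  line, so ties can be broken arbitrarily. Let all coordinates lie in
  $[h]$; then $h\geq\abs{V(H)}$. Since $H$ is simple, two vertical
  segments share at most an endpoint. Let $W$ be the total edge
  weight, and set
  \[
    L_0\define2(W+K+1),\qquad\Gamma\define3h\big(h(K+1)+W\big).
  \]

  \emph{The planar picture.} Represent $v$ by the rectangle
  \[
    R_v\define\{2bi_v+1,\dots,2bi'_v+b\}\times Y_v,\qquad
    Y_v\define2by_v+
    \begin{cases}[K+1]&\text{if }v\in X,\\ [b]&\text{if }v\in T.\end{cases}
  \]
  Consider an edge $uv$ with $y_u<y_v$, drawn at abscissa $i$. In each
  of the columns $2bi+1,2bi+3,\dots,2bi+2w(uv)-1$, the pixels strictly
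  between $R_u$ and $R_v$ form a \emph{wire}. These columns meet both
  rectangles because $b\geq2W$. Let $C_u$ consist of $R_u$ and the
  wires that leave it upwards. No two rectangles touch (that is,
  intersect or contain adjacent pixels), no two wires touch, and each
  wire touches only its own two rectangles, through one grid edge
  each. This gives (a). The picture lies in $[3hb]^2$, which gives
  (b). For $d=2$, the construction is complete.

  \emph{Higher dimensions.} For $d\geq3$, place the picture in the
  layer where the coordinates $3,\dots,d$ equal $1$. For $t\in T$, let
  $Z_t\define2L(h+1-y_t)+[L]\subseteq[N]$, and add to $C_t$ the
  \emph{prism} and the \emph{slab}
  \[
    R_t\times[\max Z_t]\times\{1\}^{d-3}
    \qquad\text{and}\qquad
    [N]\times\{\min Y_t,\dots,N\}\times Z_t\times[N]^{d-3}.
  \]
  Distinct prisms do not touch, and the new pixels of a prism touch
  the planar picture only in $R_t$. The slabs touch neither each other
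  nor the picture. If $y_{t'}<y_t$, the prism of $t'$ is separated
  from the slab of $t$ in the second coordinate. If $y_{t'}>y_t$, they
  are separated in the third. So (a) and (b) remain true.

  \emph{Proof of (c).} For $y\in Y_v$, the pixels of $C_v$ with second
  coordinate $y$ form a connected set, which we call a \emph{sheet}.
  Each cell has at least $K+1$ disjoint sheets, so one of them
  contains no cut edge. Choose such a sheet, and let $\lambda_v$ be
  the constant value of $\z$ on it.

  Extend every wire along its column until it reaches the chosen
  sheets of its two rectangles. The resulting paths are edge-disjoint.
  Indeed, wires on the same side of a rectangle use different columns,
  and wires on opposite sides stay on opposite sides of the chosen
  sheet. If $\lambda_u\neq\lambda_v$, each of the $w(uv)$ paths of
  $uv$ contains a cut edge. Hence $\cut(\lambda)\leq K$.

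  Finally, let $t\in T$. Partition $R_t$ (if $d=2$) or the slab of $t$
  (if $d\geq3$) into lines parallel to the second axis. There are at
  least $L^{d-1}$ lines. Each has at least $L$ pixels and meets the
  chosen sheet. At most $K$ of them contain a cut edge, and $\z$
  equals $\lambda_t$ on all the others. Since $L\geq2K$, these contain
  at least $(L^{d-1}-K)L\geq L^d/2$ pixels.
\end{proof}

\begin{proof}[\bf\itshape Proof of Theorem~\ref{thm:grid}]
  For (i) and (ii), we apply Lemmas~\ref{lem:label}
  and~\ref{lem:layout} to $(G,\kappa)$. Call a grid edge with exactly
  one endpoint in $F$ a \emph{boundary edge}, and let $k$ be $K$ plus
  the number of boundary edges. Outside $F$, the image $\omeg$ will
  have a constant background value $D$. We use two observations.
  \begin{enumerate}
  \item If $(G,\kappa)$ has a positive answer, take $\lambda$ from
    Lemma~\ref{lem:label}(a). The image $\z^*$ that equals $\lambda_v$
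    on $C_v$ and $D$ outside $F$ is feasible, by
    Lemma~\ref{lem:layout}(a).
  \item If a feasible $\z$ cuts every boundary edge, it cuts at most
    $K$ edges inside $F$, and Lemma~\ref{lem:layout}(c) applies.
  \end{enumerate}

  (i) Take $m=1$, so that $A=8$. Let $\omeg$ equal $a_v$ on $C_v$, and
  let $D\define8+2L^{\lceil d/p\rceil}$. Then $\omeg$ takes at most
  ten values. If the answer is positive, $\z^*$ differs from $\omeg$
  only on the cells of $X$, and by at most $2$. Thus
  $\opt_p^p\leq2^p\Gamma b$.

  Conversely, let $\z$ be feasible with $\norm{\omeg-\z}_p^p<L^d/2$.
  Every pixel is then changed by less than $L^{d/p}$, so all boundary
  edges are cut. The labeling from Lemma~\ref{lem:layout}(c) satisfies
  $\abs{\lambda_t-a_t}<1$ for all $t\in T$, since otherwise $C_t$
  alone would contribute at least $L^d/2$ to the error. By
  Lemma~\ref{lem:label}(b), the answer is positive. A negative answer
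  therefore implies $\opt_p^p\geq L^d/2$.

  As $n=(3hL)^d$, the ratio of the two bounds on $\opt_p^p$ is
  \[
    \frac{n^{1/2}}{2^{p+1}\cdot3h\Gamma}\quad\text{if }d=2,
    \qquad\qquad
    \frac{n}{2^{p+1}(3h)^d\,\Gamma L_0}\quad\text{if }d\geq3.
  \]
  The denominators are polynomial in the size of $G$ and independent
  of $L$. A polynomially large $L$ makes them smaller than
  $n^{p\eps}$, and taking $p$-th roots gives the claimed factors. The
  entries of $\omeg$ are integers bounded by a polynomial in $n$.

  (ii) Fix $m$ with $1/(m+1)<\eps$, and take $L=L_0$ and
  $D\define A+5m+3$. For $x\in X$, let $\omeg$ equal $a_x$ on $C_x$.
  For $t\in T$, fill $C_t$ with a checkerboard of the values
  $a_t\pm(m+1)$, the sign being given by the parity of the coordinate
  sum. If the answer is positive, $\z^*$ shows that
  $\opt_\infty\leq m+1$.

  Conversely, let $\z$ be feasible with
  $\norm{\omeg-\z}_\infty<2m+1$. Its values are below $A+3m+2$ on $F$
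  and above $A+3m+2$ outside $F$, so all boundary edges are cut. Take
  $\lambda$ from Lemma~\ref{lem:layout}(c). In $C_t$, the value
  $\lambda_t$ occurs on pixels of both parities, whence
  $\abs{\lambda_t-a_t}+m+1<2m+1$. By Lemma~\ref{lem:label}(b), the
  answer is positive. The gap is thus at least
  $(2m+1)/(m+1)>2-\eps$.

  (iii) It suffices to find a feasible $\z$ with
  $\norm{\omeg-\z}_\infty\leq2\opt_\infty$, because then
  \[
    \norm{\omeg-\z}_p\leq2n^{1/p}\opt_\infty\leq2n^{1/p}\opt_p.
  \]
  If $\omeg$ is feasible, we return it. Otherwise, let $\z^*$ be an
  $\ell_\infty$-optimal solution. Replacing its value on each of its
  level sets by the midrange of $\omeg$ on that set cuts no new edge
  and does not increase the error. Hence $\opt_\infty$ is one of the
  positive numbers $\rho=\abs{\omega_u-\omega_v}/2$.

  For each such $\rho$, let $j_v\define\lfloor\omega_v/(2\rho)\rfloor$,
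  and call $\q$ \emph{admissible} if $q_v\in\{j_v,j_v+1\}$ for all
  $v$. Every admissible $\q$ satisfies
  $\norm{\omeg-2\rho\q}_\infty\leq2\rho$. For $\rho=\opt_\infty$, the
  choice $q_v=\lfloor z^*_v/(2\rho)+1/2\rfloor$ is admissible and cuts
  only edges that $\z^*$ cuts. So we minimize $\norm{\Omeg\q}_0$ over
  the admissible $\q$ for each $\rho$, and return $2\rho\q$ for the
  smallest $\rho$ whose minimum is at most $k$.

  It remains to carry out this minimization. We encode $\q$ by the
  parities $\sigma_v\define q_v\bmod2$, which range freely over
  $\{0,1\}$; a similar device underlies the jump moves of \cite{V99}.
  Consider an edge $uv$. If $\abs{j_u-j_v}\geq2$, it is always cut. If
  $j_u=j_v$, it is cut exactly if $\sigma_u\neq\sigma_v$. If
  $\abs{j_u-j_v}=1$, let $\pi$ be the parity of the only value
  admissible at both ends. The edge is uncut exactly if
  $\sigma_u=\sigma_v=\pi$, so its contribution is
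  \[
    \tfrac12\big(\abs{\sigma_u-\sigma_v}+\abs{\sigma_u-\pi}+\abs{\sigma_v-\pi}\big).
  \]
  Up to a constant, $\norm{\Omeg\q}_0$ is therefore the capacity of a
  cut in a graph with nonnegative capacities and two extra vertices of
  fixed parity $0$ and $1$. A minimum cut between these two vertices
  can be found in polynomial time.
\end{proof}

In \cite[Definition~4.1]{GNEGD14}, a projection scheme is called
\emph{near-optimal with constant $C$} if its squared Euclidean error
is always at most $C$ times the optimal one.

\begin{corollary}\label{cor:near}
  Unless \P$=$\NP, no polynomial-time scheme is near-optimal for all
  $k$ with $C=n^{1/2-\eps}$ for $\nabla_2$, or with $C=n^{1-\eps}$ for
  $\nabla_d$, $d\geq3$. The constant $C=4n$ is attainable for all $d$.
\end{corollary}
\begin{proof}
  Square the factors of Theorem~\ref{thm:grid} for $p=2$.
\end{proof}

\section{Complexity of the Projection for Ternary and Bipolar Operators}\label{sect:general}

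We now return to the setting of \cite{TGP14}, in which $\Omeg$ is part
of the input. The threshold then depends on the vectors $\omeg$ that
are allowed.

\begin{theorem}\label{thm:general}
  Fix $\eps>0$ and an integer $c\geq1$. In each row of the table,
  \eqref{prob:Proj} can be approximated in polynomial time within the
  first factor for all ternary $\Omeg$, and is \NP-hard to approximate
  within the second factor even for bipolar $\Omeg$ with $r>n$.
  \begin{center}\upshape
    \begin{tabular}{lllll}
      \toprule
      & $\omeg$ & $p$ & attainable & \NP-hard\\
      \midrule
      (a) & standard unit vector & $1<p\leq\infty$ & $n^{1-1/p}$ & $(1-\eps)\,n^{1-1/p}$\\
      (b) & in $\{0,1\}^n$ & $0<p\leq\infty$ & $n^{\max\{1,1/p\}}$ & $n^{\max\{1,1/p\}-\eps}$\\
      (c) & in $\Q^n$ & $0<p\leq\infty$ & $n^{n/2+2+1/p}$ & $n^{(1/2-\eps)n}$\\
      \bottomrule
    \end{tabular}
  \end{center}
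  The hardness is strong in (a) and (b). In all three cases, it
  persists if the output need only satisfy $\norm{\Omeg\z}_0\leq ck$,
  while its error is still compared with the optimum for the
  budget~$k$.
\end{theorem}

\begin{remark}
  Case (a) has exactly the input restrictions of
  \cite[Theorem~1]{TGP14}, and its threshold is sharp including the
  leading constant. For $p\leq1$, the proof shows that instances with
  ternary $\Omeg$ and a standard unit vector $\omeg$ can be solved
  exactly in polynomial time. So the assumption $p>1$ in that theorem
  is necessary unless \P$=$\NP. By (b), strong \NP-hardness holds for
  $0<p\leq1$ once $\omeg$ may be any binary vector.
\end{remark}

We start from the following gap version of set cover.

\begin{theorem}[\cite{BGLR93}; see also \cite{ABSS97}]\label{thm:cover}
  Fix $c\geq1$. Given subsets $S_1,\dots,S_s$ of a finite set $U$ and
  a positive integer $K\leq s$, it is \NP-hard to distinguish the
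  \emph{positive} case, in which $U$ is the disjoint union of at most
  $K$ of the sets, from the \emph{negative} case, in which every cover
  of $U$ uses more than $cK$ of them.
\end{theorem}

As in \cite{ABSS97}, we express covers by linear equations and enforce
equations by repeating them. In addition, we tie the cover to a block
of variables $\x$ that magnifies the error.

\begin{lemma}\label{lem:couple}
  Let $\B\in\{\pm1\}^{M\times M}$ be nonsingular, let
  $\f\in\{0,1\}^M$ have first entry $0$, and let
  $\x^*\define\B^{-1}\f$. From $\B$, $\f$ and an instance of
  Theorem~\ref{thm:cover}, one can construct in polynomial time a
  bipolar $\Omeg$ with $n=M+2s+2$ columns and $r>n$ rows, acting on
  $\z=(\x,\y)\in\R^M\times\R^{2s+2}$, such that:
  \begin{enumerate}
  \item[(a)] In the positive case, for every $\tau\in\R$ there is a
    $\y$ with $\norm{\Omeg(\tau\x^*,\y)}_0\leq K$ that has at most
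    $2K+2$ nonzero entries, all equal to $\tau/2$.
  \item[(b)] In the negative case, $\norm{\Omeg(\x,\y)}_0\leq cK$
    implies $\x=0$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Write $\y=(y_0,y'_0,\dots,y_s,y'_s)$, $w_j\define y_j+y'_j$ and
  $\delta_j\define y_j-y'_j$. For a linear form $\sum_jg_jw_j$ with
  ternary coefficients, let
  \[
    \Big\langle\sum_jg_jw_j\Big\rangle\define\sum_{j}g_jw_j+\sum_{j:\,g_j=0}\delta_j.
  \]
  This form has bipolar coefficients in $\y$. Let $\B_i$ be the rows
  of $\B$ and $\b$ the first of them. The matrix $\Omeg$ contains
  $cK+1$ copies of each of the forms
  \begin{align}
    &\b\x+\langle0\rangle,\qquad\b\x+\langle0\rangle-2\delta_j&&(0\leq j\leq s),\label{eq:hard1}\\
    &\B_i\x+\langle-f_iw_0\rangle&&(\text{all rows }i),\label{eq:hard2}\\
    &\b\x+\Big\langle\sum_{j:\,u\in S_j}w_j-w_0\Big\rangle&&(u\in U),\label{eq:hard3}
  \end{align}
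  and one copy of $\b\x+\langle w_j\rangle$ for $1\leq j\leq s$. It is
  bipolar, and $r\geq2(M+s+2)>n$.

  The forms \eqref{eq:hard1} vanish if and only if $\b\x=0$ and all
  $\delta_j=0$. Under these conditions, the forms \eqref{eq:hard2}
  vanish if and only if $\x=w_0\x^*$, the forms \eqref{eq:hard3}
  vanish if and only if $\sum_{j:\,u\in S_j}w_j=w_0$ for all $u$, and
  the last $s$ rows take the values $w_1,\dots,w_s$.

  For (a), let $y_j=y'_j=\tau/2$ for $j=0$ and for the sets of the
  exact cover, and let all other entries be zero. Note that
  $\b\x^*=0$. In (b), all repeated forms must vanish, and at most $cK$
  of $w_1,\dots,w_s$ are nonzero. If $w_0\neq0$, the corresponding
  sets would cover $U$. Hence $w_0=0$ and $\x=0$.
\end{proof}

Case (c) needs very ill-conditioned bipolar matrices. These are due to
Alon and V\~u \cite{AV97}, who built on work of H{\aa}stad \cite{H94}.
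We include a short variant of their construction to make its
polynomial running time explicit.

\begin{lemma}\label{lem:ill}
  For $M=2^\mu\geq4$, one can construct in time polynomial in $M$ a
  nonsingular $\B\in\{\pm1\}^{M\times M}$, with rows and columns
  indexed by $0,\dots,M-1$, such that
  $\norm{\B^{-1}\e_3}_\infty\geq M^{M/2-1}16^{-M}$.
\end{lemma}

\begin{proof}
  Identify an index $i$ with the set of positions of the ones in its
  binary expansion, so that $\abs{i}$ is their number. The row vectors
  $\chi_i(u)\define(-1)^{\abs{i\cap u}}$ are orthogonal, and
  $\chi_i\chi_j=\chi_{i\triangle j}$ entrywise. Call $i$ \emph{rich}
  if $\lfloor i/4\rfloor$ has at least three ones. Let $I$ consist of
  the rich indices and those congruent to $3$ modulo $4$; its smallest
  element is $3$. For $i\notin I$ and for $i=3$, set
  $\B_i\define\chi_i$.

  For $i\in I\setminus\{3\}$, let $j$ be the predecessor of $i$ in $I$
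  and $\gamma\define\abs{i\cap j}$. If $i$ is rich, then $j=i-1$ and
  $\gamma=\abs{i}-1\geq2$. Otherwise $j=i-4\equiv3\pmod 4$, and again
  $\gamma\geq2$. Obtain $\B_i$ from $\chi_j$ by changing the sign at
  all $u$ with $u\cap i\cap j=\emptyset$ and $\chi_i(u)=\chi_j(u)$.
  The indicator of these $u$ is
  $2^{-\gamma-1}(1+\chi_{i\triangle j})\sum_{g\subseteq i\cap j}\chi_g$,
  so
  \begin{equation}\label{eq:row}
    \B_i=\chi_j-2^{-\gamma}\sum_{g\subseteq i\cap j}\big(\chi_{j\setminus g}+\chi_{i\setminus g}\big).
  \end{equation}
  The indices in this sum are distinct, and the largest is $i$. Thus
  $\B$ is triangular with nonzero diagonal in the basis $(\chi_i)$,
  and hence nonsingular.

  Let $\x\define\B^{-1}\e_3$, and let $\phi_i$ be the inner product of
  $\chi_i$ and $\x$. Then $\phi_3=1$, and $\phi_i=0$ for $i\notin I$.
  We show by induction along $I$ that
  $\sum_{l<i}\abs{\phi_l}\leq\abs{\phi_i}$, which is clear for $i=3$.
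  For the inductive step, $\B_i\x=0$ and \eqref{eq:row} give
  \[
    \abs{\phi_i}\geq(2^\gamma-1)\abs{\phi_j}-\sum_{l<j}\abs{\phi_l}
    \geq(2^\gamma-2)\abs{\phi_j}\geq2^{\gamma-1}\abs{\phi_j}
    \geq2\abs{\phi_j}\geq\sum_{l<i}\abs{\phi_l}.
  \]
  Since $M-1\in I$, and $\abs{i}\leq4$ whenever $i$ is not rich,
  multiplying the factors $2^{\gamma-1}$ yields
  \[
    \log_2\abs{\phi_{M-1}}\geq\sum_{i\text{ rich}}(\abs{i}-2)
    \geq\sum_{i=0}^{M-1}(\abs{i}-4)=(\mu/2-4)M.
  \]
  The claim follows from $\norm{\x}_\infty\geq\abs{\phi_{M-1}}/M$.
\end{proof}

\begin{proof}[\bf\itshape Proof of Theorem~\ref{thm:general}]
  \emph{Algorithms.} If $\omeg$ is feasible, we return it, so assume
  that it is not. In cases (a) and (b), we return $0$. For every
  feasible $\z$, some row satisfies $\Omeg_i\z=0$ and
  $\abs{\Omeg_i\omeg}\geq1$. As this row is ternary,
  $\norm{\omeg-\z}_1\geq1$. Hence $\opt_p\geq1$ for $p\leq1$, and
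  $\opt_p\geq n^{1/p-1}$ for $p\geq1$. Our error $\norm{\omeg}_p$ is
  $1$ for a unit vector and at most $n^{1/p}$ for a binary vector.
  This gives the stated factors, and exactness for unit vectors when
  $p\leq1$.

  In case (c), let $\Lambda$ index the $r-k$ entries of $\Omeg\omeg$
  of smallest absolute value, and let $\theta>0$ be the largest of
  these absolute values. At least $k+1$ rows have
  $\abs{\Omeg_i\omeg}\geq\theta$, and every feasible $\z$ is
  annihilated by one of them. Thus
  $\opt_p\geq\opt_\infty\geq\theta/n$. Choose a nonsingular submatrix
  $\Omeg_{IJ}$ of maximum order with $I\subseteq\Lambda$. Let $\bm v$
  equal $\Omeg_{IJ}^{-1}(\Omeg\omeg)_I$ on $J$ and $0$ elsewhere. The
  rows in $I$ span those in $\Lambda$, so $\omeg-\bm v$ is feasible.
  By Cramer's rule and Hadamard's inequality, the entries of
  $\Omeg_{IJ}^{-1}$ are at most $n^{n/2}$ in absolute value. Therefore
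  $\norm{\bm v}_p\leq n^{n/2+1+1/p}\theta\leq n^{n/2+2+1/p}\opt_p$.

  \emph{Hardness in (a) and (b).} We apply Lemma~\ref{lem:couple} and
  set $k\define K$. Let $P,Q\geq1$ with $Q$ odd, write
  $\x=(v_1,\dots,v_Q,u_1,\dots,u_P)$, and put
  \[
    \b\x\define v_1-v_2+\dots+v_Q-(u_1+\dots+u_P).
  \]
  The first row of $\B$ is $\b$. The next $Q-1$ rows arise from $\b$
  by changing the signs at $v_j$ and $v_{j+1}$, for $1\leq j<Q$. The
  last $P$ rows arise from $\b$ by changing the sign at one $u_j$. Let
  $\f$ be $1$ on these last $P$ rows and $0$ elsewhere. Subtracting
  the first row from the others shows that $\B\x=\f$ has the unique
  solution $u_j=1/2$, $v_j=P/2$. In particular, $\B$ is nonsingular.

  Let $\omeg$ be $1$ on the coordinates $v_j$ and $0$ elsewhere. In
  the positive case, $\tau=2/P$ gives
  $\opt_p\leq(P+2K+2)^{1/p}/P$. In the negative case, every $\z$ with
  $\norm{\Omeg\z}_0\leq ck$ has error at least $Q^{1/p}$. The gap is
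  thus at least
  \[
    P\Big(\frac{Q}{P+2K+2}\Big)^{1/p},\qquad\text{where }n=P+Q+2s+2.
  \]
  For (a), take $Q=1$ and $P>(2s+3)/\eps$. The gap is at least
  $P/n^{1/p}>(1-\eps)n^{1-1/p}$. For (b) with $p\geq1$, take
  $P=Q\geq2s+2$. The gap is at least $P/2\geq n/6$, which exceeds
  $n^{1-\eps}$ for large $P$. For (b) with $p<1$, take $P=1$. The gap
  is at least $(Q/(2s+3))^{1/p}$, which exceeds $n^{1/p-\eps}$ for a
  polynomially large~$Q$.

  \emph{Hardness in (c).} Take $\B$ from Lemma~\ref{lem:ill},
  $\f=\e_3$, $\omeg=(\x^*,0)$ and $k=K$. The vector $\x^*$ can be
  computed in polynomial time. In the positive case, $\tau=1$ gives
  $\opt_p\leq n^{1/p}$. In the negative case, every $\z$ with
  $\norm{\Omeg\z}_0\leq ck$ has error at least
  $\norm{\x^*}_\infty\geq M^{M/2-1}16^{-M}$. For $M\geq(s+1)^2$ we
  have $M\leq n\leq M+2\sqrt M$. So the gap exceeds $n^{(1/2-\eps)n}$
  as soon as $M$ is also larger than a constant depending on $p$
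  and~$\eps$.
\end{proof}

\begin{remark}
  The set $\Lambda$ in case (c) is the one chosen by the thresholding
  rule of \cite[Section~4.1]{GNEGD14}. For $p=2$, the orthogonal
  projection onto the kernel of these rows is at least as close to
  $\omeg$ as $\omeg-\bm v$. Hence, unless \P$=$\NP, no polynomial-time
  method improves the constant $1/2$ in the worst-case exponent of
  thresholding on ternary operators.
\end{remark}

\section{Conclusions}\label{sect:conclusions}

By Theorem~\ref{thm:grid}, the cosparse projection is hard for the
standard operator of image processing. Unless \P$=$\NP, the dynamic
program for $\nabla_1$ has no polynomial-time counterpart in higher
dimensions, and by Corollary~\ref{cor:near} no efficient near-optimal
projection with a constant $C$ exists there either.
Theorem~\ref{thm:general} shows that, for general ternary and bipolar
operators, very simple rules are already essentially the best possible
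in the worst case.

The lower bounds for $\nabla_d$ rely on the budget $k$ being met
exactly. They are therefore compatible with the guarantees for
penalized formulations in \cite{BVZ01,FG17,XF19}, and give a reason to
prefer such formulations. For general operators, enlarging the budget
by a constant factor does not help.

One gap remains. For $\nabla_2$ and finite $p$, we have only shown
that the optimal exponent lies between $1/(2p)$ and $1/p$. Our
reduction loses at this point because, in the plane, the cells that
surround a terminal of area $L^2$ must have length of order $L$. We
also leave open the complexity for $\nabla_2$ and finite $p$ when all
gray values, including the background, are integers bounded by a
constant.

\end{document}
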